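# Token Recall in Real State Space Models with Memory Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models can use real or complex eigenvalues, and it has been conjectured that real ones lose nothing on discrete data. The known quantitative separations concern a single linear layer, and do not account for tokens, nonlinear readouts, selectivity or depth. In this work, we treat every channel as a *memory trace* and ask how many bits of precision are needed to output the token seen $n$ steps earlier. With width $N$ and $K$ tokens, one real layer needs $\Theta(n\log K/N+\sqrt n)$ bits, while one complex layer needs $O(n\log K/N+\log n)$. On unbounded streams, a fixed number $D$ of real layers replaces $\sqrt n$ by $n^{1/(2D)}$, up to a factor $O(\sqrt{\log n})$. The lower bounds allow arbitrary input-dependent gates and nonlinearities, and the upper bounds use plain exponential moving averages. Finally, on streams of length at most $T$, two real layers need only $O(n\log K/N+\log T)$ bits.

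## 1 Introduction

A recurrent model can only use what its state retains. In a diagonal state space model, each coordinate of that state follows a scalar recursion
$$z_t=a_tz_{t-1}+b_t .$$
Early models took $a_t$ to be a complex constant (Gu et al., 2022). Mamba takes it to be real and lets it depend on the input, which is called *selectivity*. Gu & Dao (2023) hypothesized that complex numbers help on continuous data such as audio, but not on discrete data such as text.

The basic test of this hypothesis is *delayed recall*: at time $t$, output the input from time $t-n$. Ran-Milo et al. (2024) proved that a real linear layer needs exponentially large dimension or parameters for this task, and proposed extending the theory to selectivity. Their argument requires the map from input to output to be linear. For token models with nonlinear readouts, it has remained open what real eigenvalues cost on this task, and whether width, selectivity or depth removes the cost.

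We answer this question with an idea from partially observable reinforcement learning. Eberhard, Muehlebach & Vernade (2025) study the *memory trace*
$$z_t=\lambda z_{t-1}+(1-\lambda)y_t$$
as a code for a history of discrete observations. Such a code can be injective, so its usefulness depends on the distances between the traces of different histories. They show that a trace with $\lambda<\frac12$ keeps distinct windows of length $n$ at distance $e^{-O(n)}$, so that it can replace the window. We develop this geometry for many slow traces in parallel, and then apply the conversion between windows and traces once per layer.

Write $\beta=(n\log K)/N$ for the information to be stored per channel. We obtain the following precisions.

| Network | Stream length $T$ | Bits of precision |
|---|---|---|
| complex, one layer | $2n\le T\le\infty$ | $O(\beta+\log n)$ |
| real, one layer | $2n\le T\le\infty$ | $\Theta(\beta+\sqrt n)$ |
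| real, $D\ge2$ layers | $n^3\le T\le\infty$ | $\beta+\min\{\log T,\,n^{1/(2D)}\}$, up to a factor $O_D(\sqrt{\log n})$ |

For one layer, real eigenvalues are therefore optimal up to a constant factor exactly when $N=O(\sqrt n\log K)$. On unbounded streams, no width and no choice of gates brings a real network of fixed depth down to logarithmic precision. That requires depth $\Theta(\log n/\log\log n)$.

## 2 Related work

Orvieto et al. (2024) show that a diagonal recurrence followed by a nonlinear map is universal, and that complex eigenvalues improve the conditioning of linear reconstruction. Ran-Milo et al. (2024) prove the exponential separation described above, and Song (2026) bounds the number of linear modes needed for algebraically decaying memory. For tokens, Jelassi et al. (2024) give a counting bound in terms of the total state size, which becomes empty for wide models. Sarrof et al. (2024) and Grazzi et al. (2025) show that restricting the eigenvalues prevents modular counting at finite precision. Our depth bound borrows their use of long repetitive prefixes. Delayed recall, unlike modular counting, is solvable with real eigenvalues, so the question here is quantitative. Injectivity of exponentially weighted token codes was studied by Zhang et al. (2015) and Eberhard et al. (2025).

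The exponent $\frac12$ comes from Borwein, Erdélyi & Kós (1999). They proved that the smallest supremum on $[0,1]$ of a nonzero polynomial of degree at most $n$ with coefficients in $\{-1,0,1\}$ is $e^{-\Theta(\sqrt n)}$. Lemma 4.1 is an explicit form of their upper bound, and Lemmas 4.2 and 4.3 adapt their lower bound to a short, fixed list of evaluation points. Distinguishing two words by an aperiodic substring is due to Robson (1989), and Chase (2021) combined it with estimates for sparse polynomials. Lemma 4.4 uses the annihilation device of the power sum method (Turán, 1984). Our contributions are the tradeoff with width, the lower bounds for selective and deep networks, and the matching deep construction. All proofs are included.

## 3 Preliminaries

**Histories and traces.** Let $\mathcal Y$ be a set of $K\ge2$ tokens, encoded with $\ell=\lceil\log_2K\rceil$ bits, and let $y^\circ$ be the token encoded by zeros. A stream $y_1,y_2,\dots$ is padded by $y_t=y^\circ$ for $t\le0$. The *history* at time $t$ is $h=(h_0,h_1,\dots)$, where $h_k=y_{t-k}$ has *age* $k$. Its *window* of length $w$ is $(h_0,\dots,h_{w-1})$. For $\lambda\in[0,1)$ and a feature $f:\mathcal Y^w\to[0,1]$, the *memory trace* is
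$$z^f_\lambda(h)=(1-\lambda)\sum_{k\ge0}\lambda^kf(h_k,\dots,h_{k+w-1}).$$
For a sequence of numbers in $[0,1]$, we write $z_\lambda(h)=(1-\lambda)\sum_k\lambda^kh_k$. Unmarked logarithms are natural.

**Networks.** A network over $\mathbb F\in\{\mathbb R,\mathbb C\}$ has $D$ layers, each with a state in $\mathbb F^N$ and a fixed initial state. With $x^0_t=y_t$, layer $d$ computes
$$z^d_t=a^d(x^{d-1}_t)\odot z^d_{t-1}+b^d(x^{d-1}_t),\qquad x^d_t=(x^{d-1}_t,\tilde z^d_t). \tag{1}$$
Here $\odot$ is the entrywise product, and $\tilde z^d_t$ is the *reading* of the state that is passed on. The output is $\psi(x^D_t)$. The maps $a^d$, $b^d$ and $\psi$ are arbitrary, except that the entries of $a^d$ have modulus at most one. They can thus include embeddings, feedforward networks, normalizations and skip connections. A coordinate of a state is a *channel*. The network is *nonselective* if every $a^d$ is constant.

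**Precision.** A *run with $p$ bits* consists of a finite stream together with any readings that satisfy
$$\|\tilde z^d_t-z^d_t\|_\infty\le2^{-p}.$$
If two states are more than $2^{1-p}$ apart, no reading is consistent with both. All our constructions decode in this way.

Only the readings are perturbed, which makes the lower bounds stronger. The constructions also tolerate rounding inside the recursion, at the price of a constant factor in $p$. Indeed, an error $\epsilon$ per step accumulates to at most $\epsilon/(1-|a|)$, and every factor $a$ that we use has $\log\frac1{1-|a|}=O(p)$.

**Delayed recall.** Let $n\ge2$. A network *recalls at delay $n$ with $p$ bits up to horizon $T$* if, in every run with $p$ bits and length at most $T$, all states satisfy $\|z^d_t\|_\infty\le1$ and the output equals $y_{t-n}$ whenever $t>n$. The first condition fixes the scale, so that precision is measured against the range of each channel. We allow $T=\infty$. Let $P_{\mathbb F}=P_{\mathbb F}(n,N,D,T)$ be the least integer $p\ge1$ for which such a network exists.

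## 4 The geometry of parallel traces

One might hope that sufficiently many forgetting factors keep all short histories apart. However, some histories of length $O(p^2)$ are indistinguishable at $p$ bits for all factors in $[0,1]$ at once.

**Lemma 4.1 (Collision).** *Let $p\ge1$ be an integer and $m=6(p+6)^2$. There are distinct $u,v\in\{0,1\}^m$ such that*
$$\Big|\sum_{j=0}^{m-1}(u_j-v_j)\mu^j\Big|\le\tfrac13\,2^{-p}\qquad\text{for all }\mu\in[0,1].$$

*Proof.* Put $I=p+6$ and $k=3I^2$, so that $m=2k$. Consider the $2^k$ words with $u_j=0$ for $j<k$. For $k\le j<2k$, let $\theta_j=2j/k-3\in[-1,1]$. The moments $M_i(u)=\sum_{j\ge k}u_j\theta_j^i$ lie in $[-k,k]$.

Divide this interval into $2\cdot3^I$ equal cells. Since $(2\cdot3^I)^I\le6^{I^2}<2^k$, two distinct words satisfy $|M_i(u)-M_i(v)|\le k3^{-I}$ for all $0\le i<I$. For every other $i$, the difference is at most $k$.

The case $\mu=0$ is trivial, so write $\mu=e^{-2x/k}$ with $x\ge0$. Then
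$$\mu^j=e^{-x(3+\theta_j)}=\sum_{i\ge0}(-1)^i\omega_i\theta_j^i,\qquad \omega_i=\frac{e^{-3x}x^i}{i!}.$$
From $\sum_i3^i\omega_i=1$ we get $\sum_i\omega_i\le1$ and $\sum_{i\ge I}\omega_i\le3^{-I}$. The sum in the statement therefore has modulus at most $2k3^{-I}=6I^23^{-I}$. For $I\ge7$, this is at most $18\cdot2^{-I}<\frac132^{-p}$. ∎

In the other direction, we need a few forgetting factors that work for every pair of histories. They come from the following fact about analytic functions.

**Lemma 4.2 (Sampling).** *Let $H\ge1$, let $R\ge36H$ be an integer, and put*
$$\sigma=\frac{36H}{R},\qquad s_j=\sigma\Big(1+\frac j{2R}\Big),\quad j=1,\dots,2R. \tag{2}$$
*Let $Q$ be analytic for $\operatorname{Re}s>0$, with $|Q(s)|\le2+2/\operatorname{Re}s$. Suppose that $|Q(s_*)|\ge e^{-H}$ for some $s_*\in[7,9]$. Then $|Q(s_j)|<e^{-4R}$ for fewer than $R$ indices $j$.*

*Proof.* See Appendix A. ∎

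**Lemma 4.3 (Separation).** *For every integer $R\ge36$ there are $\lambda_1,\dots,\lambda_R\in(0,1)$ such that, if two binary histories differ at some age at most $n$, then*
$$\max_j|z_{\lambda_j}(h)-z_{\lambda_j}(h')|\ge\exp(-72n/R-5R).$$

*Proof.* Take $H=1$ in (2) and $\lambda_j=e^{-s_j}$. Let $k\le n$ be the smallest age at which the histories differ, and put $Q(s)=\sum_{i\ge0}(h_{k+i}-h'_{k+i})e^{-si}$. Then
$$|Q(s)|\le\frac1{1-e^{-\operatorname{Re}s}}\le1+\frac1{\operatorname{Re}s},\qquad |Q(7)|\ge1-\frac1{e^7-1}>e^{-1}.$$
By Lemma 4.2, some $j\le R$ has $|Q(s_j)|\ge e^{-4R}$. The two traces differ by $(1-\lambda_j)\lambda_j^kQ(s_j)$. Finally, $1-\lambda_j\ge\sigma/2\ge e^{-R}$ and $\lambda_j^k\ge e^{-2\sigma n}$. ∎

The choice $R\asymp\sqrt n$ gives separation $e^{-O(\sqrt n)}$, which matches Lemma 4.1. A deeper layer can do better, because it can trace features that are rarely active. The next lemma verifies the hypothesis of Lemma 4.2 for such features. A set of reals is *separated* if its distinct elements are at least $1$ apart.

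**Lemma 4.4 (Sparse sums).** *Let $r,w\ge1$ be integers with $w\le e^r$. Let $S\subset[0,\infty)$ and $S'\subset[2/w,\infty)$ be separated, with $0\in S$. Then*
$$Q(s)=\sum_{\tau\in S}e^{-s\tau}-\sum_{\tau\in S'}e^{-s\tau}$$
*satisfies the hypotheses on $Q$ in Lemma 4.2, with $H=8r$.*

*Proof.* See Appendix A. ∎

## 5 Complexity of delayed recall

We can now state the main result. Throughout, $\beta=(n\log K)/N$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $T\ge2n$, then $c\beta/D\le P_{\mathbb C}\le C(\beta+\log n)$.*

*(b) If $D=1$ and $T\ge2n$, then $c(\beta+\sqrt n)\le P_{\mathbb R}\le C(\beta+\sqrt n)$.*

*(c) If $D\ge2$ and $T\ge n^3$, then*
$$\frac cD\Big(\beta+\min\{\log T,\,n^{1/(2D)}\}\Big)\le P_{\mathbb R}\le C\Big(\beta+\log n+\min\{\log T,\,n^{1/(2D)}\sqrt{\log n}\}\Big).$$

*All upper bounds are attained by nonselective networks. In (b) and (c), their forgetting factors lie in $[0,1)$.*

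Part (a) and the terms involving $\beta$ rest on two elementary lemmas. The first is the counting argument of Jelassi et al. (2024), adapted to our model.

**Lemma 5.2 (Counting).** *Over either field, recall with $p$ bits up to a horizon $T\ge2n$ implies $K^n\le4^{(p+2)ND}$.*

**Lemma 5.3 (Buffers).** *Nonselective networks of width $N$ achieve recall with the following precisions.*

1. *If $N<36\ell$, one real layer needs $O(\beta)$ bits, for every horizon.*
2. *One complex layer needs $O(\beta+\log n)$ bits, for every horizon.*
3. *Two real layers need $O(\beta+\log T)$ bits, if $n\le T<\infty$.*

*Proofs.* See Appendix A. ∎

### 5.1 One layer: $D=1$

Selectivity seems to escape Lemma 4.1, since the forgetting factor now varies with the stream. But scalar gates commute. Blocks that contain the same tokens in different orders share one forgetting factor, and the channel is again a memory trace at the level of blocks.

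*Proof of Theorem 5.1(b).* For the lower bound, take distinct tokens $y,y'$ and the words $A=yy'yy'$ and $B=y'yy'y$. They act on any given channel by
$$z\mapsto\mu z+c_A\quad\text{and}\quad z\mapsto\mu z+c_B,\qquad \mu=\big(a(y)a(y')\big)^2\in[0,1].$$
Applying both maps to the initial state shows that $|c_A-c_B|\le2$.

Let $m,u,v$ be as in Lemma 4.1, and suppose that $4m\le n$. Form the word $U$ by concatenating $m$ words, where the one of age $j$ is $A$ if $u_j=1$ and $B$ otherwise. Form $V$ from $v$ in the same way. After $U$ and $V$, the values of every channel differ by
$$|c_A-c_B|\,\Big|\sum_j(u_j-v_j)\mu^j\Big|<2^{-p}.$$
Append the same $n$ tokens to both words. The differences cannot grow, so the two runs admit identical readings during these $n$ steps. Their outputs then agree. This contradicts recall, because the tokens of $U$ and of $V\ne U$ are all due during these steps. Hence $n<24(p+6)^2$, and Lemma 5.2 supplies the term $\beta$.

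For the upper bound, Lemma 5.3 covers $N<36\ell$. Otherwise, give each of the $\ell$ bits of a token its own $R=\min\{\lfloor N/\ell\rfloor,36\lceil\sqrt n\rceil\}$ traces from Lemma 4.3. With $O(n/R+R)=O(\beta+\sqrt n)$ bits, the reading determines the window of length $n+1$. ∎

### 5.2 Many layers: $D\ge2$

Once a layer has recovered a window, the next layer can trace features of that window. Our first result shows that this multiplies the window length by roughly $p^2/\log n$. Random features keep the width within a constant factor of the counting bound for that layer.

**Theorem 5.4 (Window to longer window).** *Let $r,w,R$ be positive integers with $w\le e^r$ and $R\ge288r$. Put $\rho=\lfloor R^2/(1152r)\rfloor$, and let $p\ge12R$. Suppose that the input of a layer determines the window of length $w$ in every run. Then there is a layer of at most*
$$2R+\frac{68\rho w\log K}{R}$$
*memory traces whose input and reading together determine the window of length $\rho w$.*

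*Proof.* Use (2) with $H=8r$, so that $\sigma=288r/R\le1$, and set $\lambda_j=e^{-2s_j/w}$. Let $J=\lfloor34\rho w\log K/R^2\rfloor+1$. For each of the $2R$ factors, take $J$ traces $z^f_{\lambda_j}$. Choose all values of all features $f:\mathcal Y^w\to[0,1]$ independently and uniformly. The width $2RJ$ satisfies the stated bound. Initializing each trace at $f(y^\circ,\dots,y^\circ)$ accounts for the padding.

It suffices to separate histories $h,h'$ whose first difference is at an age $k$ with $w\le k<\rho w$. Fix such a pair, and put $k_0=k-w+1$. The words $g=(h_{k_0},\dots,h_k)$ and $g'=(h'_{k_0},\dots,h'_k)$, indexed from $0$, differ only in their last entry. If they had periods $q,q'<w/2$ respectively, we would get the contradiction
$$g_{w-1}=g_{w-1-q}=g_{w-1-q-q'}=g_{w-1-q'}=g'_{w-1}.$$
By symmetry, assume that $g$ has no period below $w/2$. Its occurrences in any history are then at least $w/2$ apart.

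Let $S$ consist of the numbers $2i/w$, with $i\ge0$, such that $g$ occurs in $h$ starting at age $k_0+i$. Define $S'$ likewise from $h'$. These sets satisfy the hypotheses of Lemma 4.4. Occurrences starting at ages below $k_0$ are common to both histories. The difference $z^f_{\lambda_j}(h)-z^f_{\lambda_j}(h')$ is linear in the values of $f$, and the coefficient of $f(g)$ is therefore
$$(1-\lambda_j)\,\lambda_j^{k_0}\,Q(s_j).$$
We have $1-\lambda_j\ge\sigma/(2w)\ge e^{-R}$ and $\lambda_j^{k_0}\ge e^{-4\sigma\rho}\ge e^{-R}$. By Lemmas 4.2 and 4.4, the coefficient has modulus at least $e^{-6R}$ for at least $R$ indices $j$.

Take a trace with such an index, and condition on all values of $f$ except $f(g)$. The probability that the difference has modulus at most $5e^{-8R}$ is at most $10e^{-2R}\le e^{-R}$. By independence,
$$\mathbb P\big\{\text{all traces of $h$ and $h'$ differ by at most }5e^{-8R}\big\}\le e^{-R^2J}. \tag{3}$$

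Let $M=16(\rho+1)w$. Then $\lambda_j^M\le e^{-2\sigma M/w}\le e^{-8R}$, and $M+w\le17\rho w$ because $\rho\ge72$. Replacing all tokens of age at least $M+w$ by $y^\circ$ changes each trace by at most $e^{-8R}$, and it preserves the first difference.

There are at most $K^{34\rho w}<e^{R^2J}$ pairs of histories truncated in this way. By (3), some choice of features separates all relevant truncated pairs by more than $5e^{-8R}$. It separates all relevant pairs of full histories by more than $3e^{-8R}>2^{1-p}$. ∎

The converse is that no real layer gains more than a factor $O(p^2)$, whatever its width. We prove this for a larger class of networks, in which $a^d$ and $b^d$ may depend on the last $\kappa$ inputs of the layer. This covers the short convolution in Mamba. Model (1) is the case $\kappa=1$.

**Theorem 5.5 (Depth bound).** *Suppose that a real network of depth $D$, any width, and context $\kappa\ge1$ recalls at delay $n$ with $p$ bits up to a horizon $T\ge2n^2\,2^{(p+4)D}$. Then*
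$$n<\kappa\,\big(6(p+6)\big)^{2D}.$$

*Proof.* Take $m,u,v$ from Lemma 4.1, and put $n_d=\kappa(6m)^d$. Suppose for a contradiction that $n\ge n_D$. Define $T_D=n+1$ and $T_d=6m\,2^{p+4}\,T_{d+1}$, so that
$$n_0T_0=n_D(n+1)2^{(p+4)D}\le T.$$

For $d=0,\dots,D$, we construct a prefix $W_d$ and two distinct words $U_d,V_d$ of length $n_d$, called *blocks*. They will satisfy $|W_d|+n_dT_d\le T$ and the following property.

$(\ast_d)$ There are a run of the first $d$ layers on $W_d$ and two fixed sequences $X_d(U_d)$ and $X_d(V_d)$ such that, for every concatenation of at most $T_d$ blocks, the run can be continued with the values of $x^d$ during each block equal to that block's fixed sequence.

In these runs, the first $d$ layers pass on nothing about earlier blocks. For $d=0$, take $W_0$ empty, and let $U_0$ and $V_0$ be $\kappa$ repetitions of two different tokens.

*Reduction to a trace.* Assume $(\ast_d)$, write $U=U_d$ and $V=V_d$, and use the runs that it provides. Define
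$$A=VUUVUU,\qquad B=UVUUVU.$$
Since $n_d\ge\kappa$, the coefficients of layer $d+1$ during a block depend only on that block and its predecessor. Both $A$ and $B$ end in $U$. When preceded by $U$, each of them produces the consecutive pairs $UV$, $VU$ and $UU$ exactly twice. They consequently act on any given channel of layer $d+1$ by
$$z\mapsto\mu z+c_A\quad\text{and}\quad z\mapsto\mu z+c_B,$$
with a common slope $\mu$. This slope is a square, so $\mu\in[0,1]$.

Form $U_{d+1}$ and $V_{d+1}$ from $u$ and $v$ by substituting $A$ and $B$, as in Section 5.1. They are distinct and have length $6mn_d=n_{d+1}$. Put
$$k=2^{p+3}T_{d+1},\qquad W_{d+1}=W_d\,U\,(U_{d+1})^k.$$
This prefix, followed by $T_{d+1}$ new blocks, uses $1+6m(k+T_{d+1})\le T_d$ old blocks. Hence $|W_{d+1}|+n_{d+1}T_{d+1}\le T$, all runs considered below are provided by $(\ast_d)$, and their states lie in $[-1,1]$. Let $z^*$ be the value of the channel after $W_{d+1}$.

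*The state stays near $z^*$.* Under repetitions of $U_{d+1}$, successive increments of the channel are multiplied by $\mu^m$. They have one sign and nonincreasing modulus, and the first $k$ of them have total modulus at most $2$. Up to $T_{d+1}$ further repetitions thus move the channel by at most
$$2T_{d+1}/k=\tfrac14\,2^{-p}. \tag{4}$$
Next, compare the continuations $A^{mT_{d+1}}$ and $B^{mT_{d+1}}$ of $W_{d+1}$. Both final values lie in $[-1,1]$, so
$$|c_A-c_B|\sum_{i<mT_{d+1}}\mu^i\le2.$$
By Lemma 4.1, replacing any subset of up to $T_{d+1}$ copies of $U_{d+1}$ by $V_{d+1}$ changes the resulting value by at most
$$\tfrac13\,2^{-p}\,|c_A-c_B|\sum_{i<T_{d+1}}\mu^{mi}\le\tfrac23\,2^{-p}. \tag{5}$$
By (4) and (5), every channel begins each new block within $2^{-p}$ of its own $z^*$.

*Choice of readings.* Each new block is preceded by the old block $U$, so it determines the coefficients of layer $d+1$ throughout its duration. As readings, take the trajectory that these coefficients generate from $z^*$. The gates have modulus at most one, so the true trajectory stays within $2^{-p}$ of this one. These readings are admissible and depend only on the current block. This proves $(\ast_{d+1})$.

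*Conclusion.* Apply $(\ast_D)$ to the streams $W_DU_D(U_D)^n$ and $W_DV_D(U_D)^n$. Their outputs agree throughout the final $n$ blocks. Their tokens differ at some time $t$ in the block before those. Since $n\ge n_D$, the time $t+n$ lies within the final $n$ blocks, where recall requires different outputs. This is a contradiction. ∎

The two streams do not depend on the weights or the width. One pair defeats every real network with the given $n$, $p$, $D$ and $\kappa$.

*Proof of Theorem 5.1(c).* Suppose that $p$ bits suffice. If $T\ge2n^22^{(p+4)D}$, then Theorem 5.5 gives $6(p+6)>n^{1/(2D)}$. Otherwise,
$$(p+4)D+1>\log_2(T/n^2)\ge\tfrac13\log_2T.$$
Together with Lemma 5.2 and $p\ge1$, this proves the lower bound.

Lemma 5.3 gives the upper bound involving $\log T$. It remains to treat $T=\infty$ and
$$p\ge C\big(\beta+\log n+n^{1/(2D)}\sqrt{\log n}\big).$$
Let $C_1$ be the upper constant in part (b), and take $C\ge2C_1$. If $p\ge2C_1\sqrt n$, one layer suffices. So assume that $p<2C_1\sqrt n$.

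Put $r=\lceil\log(n+1)\rceil$ and $R=\lfloor p/12\rfloor$, and define $\rho$ as in Theorem 5.4. For large $C$, we have $R\ge288r$ and $\rho^D\ge n+1$. Apply Theorem 5.4 in successive layers, starting from $w=1$. Before each application, shorten the available window to $\lceil(n+1)/\rho\rceil$ if it is longer. After at most $D$ layers, the window has length at least $n+1$.

In each layer, $\rho w\le n+1+\rho=O(n)$ and $R=O(n/p)$, with constants independent of $C$. The width is therefore $O(n\log K/p)$, which is at most $N$ for large $C$. ∎

The same bounds determine the depth that a given precision requires.

**Corollary 5.6.** *There is an absolute constant $C$ such that, for $C\log n\le p\le\sqrt n$ and unrestricted width, the least depth of a real network that recalls at delay $n$ with $p$ bits on unbounded streams is $\Theta(\log n/\log p)$.*

*Proof.* Theorem 5.5 gives the lower bound. With $r$ and $R$ as above, Theorem 5.4 has $\rho\ge\lfloor R/4\rfloor\ge72$. Thus $\log\rho=\Omega(\log p)$, and $\lceil\log(n+1)/\log\rho\rceil$ layers suffice. ∎

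Exact arithmetic does not remove the obstacle. It reappears in the Lipschitz constant, which is the measure of complexity used by Eberhard et al. (2025).

**Corollary 5.7.** *Let $\mathcal Y=\{0,1\}$. Consider a nonselective real network with exact readings and $b^d=(1-|a^d|)\odot f^d$, where the initial states and the values of $f^d$ lie in $[-1,1]^N$. Suppose that all $f^d$ and the real-valued output map are $L$-Lipschitz in the readings for the supremum norm, with $L\ge1$. If the output is within $\frac14$ of $y_{t-n}$ for all streams and all $t>n$, then*
$$D\log_2L>\tfrac16\,n^{1/(2D)}-\log_2D-9.$$

*Proof.* Perturb each reading by at most $\epsilon$. By induction on $d$, the reading of layer $d$ differs from its exact value by at most $dL^{d-1}\epsilon$. The output changes by at most $DL^D\epsilon$. Rounding the output therefore gives recall with $p=\lfloor\log_2(4DL^D)\rfloor+1$ bits, and Theorem 5.5 applies. ∎

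## 6 Discussion & conclusion

For worst-case delayed recall, our results say when the hypothesis of Gu & Dao (2023) holds. Discrete inputs and a nonlinear readout lower the cost of real eigenvalues from order $n$ bits to order $\sqrt n$, and this cost is invisible in narrow models. Additional layers lower the exponent to $1/(2D)$. On a bounded stream, the first layer can also serve as a clock, which is why the deep lower bound needs a long horizon. At fixed depth, selectivity and negative eigenvalues save at most a factor $O(\sqrt{\log n})$, and in one layer they save at most a constant factor.

We have not closed the factor $\sqrt{\log n}$ for $D\ge2$. Our constructions allow arbitrary maps between layers, so they describe what the state can retain and make no claim about efficient decoding or learning. The lower bounds concern deterministic diagonal recurrences on worst-case streams. Random streams and non-diagonal gates may behave differently, and are natural next cases.

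## A Proofs

**Proof of Lemma 4.2 (Sampling).** On the unit disc, define
$$G(\zeta)=(1-\zeta)^2\,Q\big(s_*(1-\zeta)\big).$$
There, $|1-\zeta|^2\le2\operatorname{Re}(1-\zeta)$, so $|G|\le8+4/s_*\le9$. Also $|G(0)|\ge e^{-H}$.

Choose any $R$ of the nodes and list them as $t_1<\dots<t_R$. It suffices to show that $|Q(t_j)|\ge e^{-4R}$ for some $j$. Since $\sigma\le t_j\le2\sigma\le2$, the points $\zeta_j=1-t_j/s_*$ lie in $[5/7,\,1-\sigma/9]$. The Blaschke product
$$F(\zeta)=\prod_{j=1}^R\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}$$
has modulus one on the unit circle, and $|F(0)|\le e^{-R\sigma/9}=e^{-4H}$. Apply the residue theorem to $G(\zeta)/(\zeta F(\zeta))$ on circles with radii tending to one. This gives
$$\bigg|\frac{G(0)}{F(0)}+\sum_{j=1}^R\frac{G(\zeta_j)}{\zeta_jF'(\zeta_j)}\bigg|\le9.$$
The first term has modulus at least $e^{3H}>20$. Since $(1-\zeta_j)^2\le\zeta_j$, we obtain
$$\sum_{j=1}^R\frac{|Q(t_j)|}{|F'(\zeta_j)|}\ge1. \tag{6}$$

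Using $1-\zeta_i\zeta_j\le(t_i+t_j)/s_*$ and $|t_i-t_j|\ge\sigma|i-j|/(2R)$, we have
$$|F'(\zeta_j)|=\frac1{1-\zeta_j^2}\prod_{i\ne j}\frac{|\zeta_i-\zeta_j|}{1-\zeta_i\zeta_j}\ge\prod_{i\ne j}\frac{|t_i-t_j|}{t_i+t_j}\ge\frac{(j-1)!\,(R-j)!}{(8R)^{R-1}}.$$
Hence
$$\sum_j\frac1{|F'(\zeta_j)|}\le\frac{(16R)^{R-1}}{(R-1)!}\le(16e)^R\le e^{4R},$$
and the claim follows from (6). ∎

**Proof of Lemma 4.4 (Sparse sums).** Both sets are separated, so $Q$ is analytic for $\operatorname{Re}s>0$ and
$$|Q(s)|\le\frac2{1-e^{-\operatorname{Re}s}}\le2+\frac2{\operatorname{Re}s}.$$

Let $E=(S\cup S')\cap(0,r)$, so that $|E|\le2r$. In increasing order, the nonzero elements of $S$ are at least $1,2,\dots$, and the elements of $S'$ are at least $2/w,1,2,\dots$. For $\tau\in E$ we have $1-e^{-\tau/r}\ge\tau/(2r)$. Therefore
$$\prod_{\tau\in E}\frac1{1-e^{-\tau/r}}\le rw\prod_{j=1}^r\Big(\frac{2r}j\Big)^2\le rw(2e)^{2r}\le e^{5r},$$
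where the last step uses $r\le e^{r/2}$ and $w\le e^r$. Define
$$\varphi(t)=e^{-7t}\prod_{\tau\in E}\frac{e^{-t/r}-e^{-\tau/r}}{1-e^{-\tau/r}}=\sum_{i=0}^{|E|}\gamma_i\,e^{-(7+i/r)t}.$$
Then $\varphi(0)=1$, $\varphi$ vanishes on $E$, and $|\varphi(t)|\le e^{5r-7t}$ for $t\ge0$. The coefficients satisfy $\sum_i|\gamma_i|\le4^re^{5r}\le e^{7r}$. It follows that
$$\sum_i\gamma_i\,Q(7+i/r)=\sum_{\tau\in S}\varphi(\tau)-\sum_{\tau\in S'}\varphi(\tau)\ge1-\frac{2e^{-2r}}{1-e^{-7}}\ge\frac12.$$
So some $s_*=7+i/r\in[7,9]$ has $|Q(s_*)|\ge\frac12e^{-7r}\ge e^{-8r}$. ∎

**Proof of Lemma 5.2 (Counting).** Partition the square $[-1,1]^2\subset\mathbb C$ into $4^{p+2}$ cells of diameter less than $2^{-p}$. Run the network with exact readings on every word of length $n$. If $K^n>4^{(p+2)ND}$, two distinct words leave each of the $ND$ channels in the same cell.

Append $n$ copies of $y^\circ$ to both words. During these steps, use the exact states of the first run as the readings in both runs. By induction on time and layer, the two runs use the same coefficients in (1). Their state differences do not grow, so these readings are admissible. The outputs agree at times $n+1,\dots,2n$, although they must spell two different words. ∎

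**Proof of Lemma 5.3 (Buffers).** For part 1, we use fast forgetting as in Eberhard et al. (2025). Split each token into $N$ groups of at most $q=\lceil\ell/N\rceil$ bits, and encode each group as a multiple of $2^{-q}$ in $[0,1]$. Trace each group with $\lambda=2^{-q-2}$. If two histories first differ at age $k\le n$, then some trace differs by at least
$$(1-\lambda)\lambda^k2^{-q}-\lambda^{k+1}\ge\lambda^n2^{-q-1}.$$
So $O(nq)$ bits suffice, and this is $O(\beta)$ when $N<36\ell$. This also proves parts 2 and 3 in that range.

Now let $N\ge36\ell$. Put $R=\min\{\lfloor N/\ell\rfloor,n\}$ and $\lambda=3^{-1/R}$. We use $R$ channels for each bit of a token. For the history $h$ of one bit, define
$$\xi_j(h)=(1-\lambda)\sum_{k\equiv j\ (\mathrm{mod}\ R)}\lambda^kh_k,\qquad j\in\mathbb Z/R\mathbb Z.$$
If two such histories first differ at age $k\le n$, then for $j\equiv k$,
$$|\xi_j(h)-\xi_j(h')|\ge(1-\lambda)\lambda^k\Big(1-\sum_{i\ge1}3^{-i}\Big)\ge\frac{3^{-n/R}}{4R}. \tag{7}$$
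Resolving this distance takes $O(n/R+\log R)=O(\beta+\log n)$ bits.

For part 2, let $\omega=e^{2\pi\mathrm i/R}$. For $i=0,\dots,R-1$, the channel with factor $\lambda\omega^i$ and input weight $1-\lambda$ holds $z_i=\sum_j\omega^{ij}\xi_j$, which has modulus at most one. Since $\xi_j=R^{-1}\sum_i\omega^{-ij}z_i$, some channel achieves the separation (7).

For part 3, let the first layer hold the trace $1-(1-1/T)^t$ of the constant input $1$, started at zero. Its values for $t\le T$ are at least $1/(eT)$ apart, so $O(\log T)$ bits determine $t$. In the second layer, channel $i$ has factor $\lambda$. It receives the current bit with weight $1-\lambda$ when $t\equiv i\pmod R$, and receives zero otherwise. It thus holds $\xi_{t-i}$. The output map knows $t$, so (7) applies again. ∎
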